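# Limits of semidefinite formulations for expected and residual-at-risk estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Topcu and El Ghaoui gave conic programs for linear estimation with $m$ measurements and $q$ random perturbations of known mean and covariance. We study how far these programs can be improved using linear matrix inequalities (LMIs) that are affine in the data and valid for all data. Their second-order cone bound on the worst-case expected $\ell_1$ residual is accurate to a factor $\sqrt{\pi/2}$. We prove, with no complexity assumption, that any fixed smaller factor requires LMIs of total size at least $2^{\min(m,q)^c}$ in large dimensions, where $c>0$ depends on the factor. The same lower bound holds for the $\ell_1$ residual at risk. We also find the least LMI order in exact formulations. It is $\min(m,q)+1$ for the expected $\ell_1$ residual. When $m,q\ge2$, it is three for the $\ell_2$ residual at risk and for their upper bound on the $\ell_1$ residual at risk.

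*Keywords:* Random uncertainty; Value at risk; $\ell_1$ norm approximation; Semidefinite representation; Extension complexity

## 1. Introduction

Consider estimating a parameter $\theta$ from $m$ linear measurements whose coefficients depend affinely on a random vector $\delta\in\mathbb R^q$. The residual has the form $B\delta+a$, where $L=[B\ \ a]$ is affine in $\theta$. Calafiore, Topcu and El Ghaoui [6] assume that only the mean and covariance of $\delta$ are known. They minimize either the worst-case expectation of a residual norm or its worst-case upper quantile, called the residual at risk.

For the $\ell_2$ norm, the first criterion leads to least squares and the second to a semidefinite program (SDP) with an LMI of order $m+q+1$. For the $\ell_1$ norm, they bound the first criterion by a second-order cone program (SOCP) and the second by an SDP. The matrix cube theorem [2] shows that the SOCP is accurate to a factor $\pi/2$, and an elementary Gaussian estimate improves this to $\sqrt{\pi/2}$.

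Two lines of work bear on whether better programs exist. The first concerns the order of the LMIs. Fawzi [7] showed that the $3\times3$ semidefinite cone has no SOCP description, and Averkov [1] extended the obstruction to all orders. On the positive side, the residual-at-risk constraint for a single measurement has an SOCP description [17].

The second line concerns accuracy. Briët, Regev and Saket [5] proved that approximating the $\ell_2\to\ell_1$ operator norm within a factor below $\sqrt{\pi/2}$ is NP-hard. Lee, Raghavendra and Steurer [14] proved unconditional size bounds for SDP relaxations of constraint satisfaction problems, and exponential bounds have recently been obtained [12,19]; see also [15]. These results do not apply directly to moment problems. A large operator norm is witnessed by one vector, whereas a large worst-case expectation needs a distribution with a prescribed covariance.

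Our main result is that no SDP formulation of polynomial or even quasipolynomial size improves the factor $\sqrt{\pi/2}$ by a constant. The proof constructs an estimation problem in which every Boolean assignment yields a distribution with covariance exactly $I$. We also determine the least LMI order for the exact expected $\ell_1$ residual. Finally, we show that both residual-at-risk programs of [6] can be rewritten with LMIs of order three, but not as SOCPs when $m,q\ge2$. All these statements concern formulations that are affine in $L$ and valid for every $L$.

Section 2 defines this model. Section 3 treats the expected residual and Section 4 the residual at risk. Section 5 revisits an example from [6], and Section 6 concludes. The appendices prove the general tools.

**Notation.** $\mathbb S^k_+$ is the cone of positive semidefinite matrices of order $k$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We put $[n]=\{1,\dots,n\}$, and write $\delta\sim(0,I)$ for zero mean and identity covariance. For a function $g$ on a finite vector space over $\mathbb F_2$ and a character $\chi$, the Fourier coefficient $\hat g(\chi)$ is the average of $g\chi$. Norms of $\hat g$ use counting measure. Symbols introduced within a proof are local to it unless recalled later.

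## 2. Problem setup and preliminaries

Let $m,q\ge1$, let $L=[B\ \ a]\in\mathbb R^{m,q+1}$ have rows $[b_i^\top\ a_i]$, and put $z=[\delta^\top\ 1]^\top$. Fix a risk level $\epsilon\in(0,1)$. The criteria of interest are

$$\psi_1(L)=\sup_{\delta\sim(0,I)}\mathrm E\|Lz\|_1,\qquad 
\gamma_p(L)=\inf\Big\{\gamma\ge0:\sup_{\delta\sim(0,I)}\mathrm{Prob}\{\|Lz\|_p\ge\gamma\}\le\epsilon\Big\}.$$

They are unchanged by adding zero rows to $L$ or zero columns to $B$. The SOCP bound of [6] is $\overline\psi_1(L)=\sum_i(a_i^2+\|b_i\|_2^2)^{1/2}$.

A *representation* of a real function $\varphi$ is an equivalence

$$\varphi(L)\le y\iff \exists v:\ F_1(L,y,v)\succeq0,\ \dots,\ F_r(L,y,v)\succeq0, \tag{1}$$

where $F_1,\dots,F_r$ are affine maps into symmetric matrices of orders $k_1,\dots,k_r$. Its *order* is $\max_i k_i$ and its *size* is $\sum_i k_i$.

**Remark 1.** A representation remains one after an affine substitution $L=L(\theta)$. This is what allows the programs of [6] to optimize over $\theta$. Representations of order at most two are equivalent to SOCP descriptions. We do not require the coefficients in (1) to be efficiently computable. ◁

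**Problem 1** (*Order*). Find the least order of a representation of a given criterion, with no restriction on size.

**Problem 2** (*Accuracy*). Given $\rho\ge1$, bound from below the size of a representation of any $\varphi$ satisfying $\psi_1\le\varphi\le\rho\psi_1$, or $\gamma_1\le\varphi\le\rho\gamma_1$.

A *slack matrix* of $\varphi$ is a finite matrix with entries $y_i-\ell_j(L_i)$, where $y_i\ge\varphi(L_i)$ and the $\ell_j\le\varphi$ are affine. A matrix *factors through* a product $\mathcal K$ of semidefinite cones if its entries are $\langle X_i,Y_j\rangle$ with $X_i,Y_j\in\mathcal K$.

The next two lemmas are versions of results in [8,10] and [1], respectively. Proofs are in Appendix A.

**Lemma 1.** *If (1) holds, every slack matrix of $\varphi$ factors through $\mathcal K=\mathbb S^{k_1}_+\times\dots\times\mathbb S^{k_r}_+\times\mathbb R_+$. Factorability through $\mathcal K$ is preserved by positive row and column scalings, and by limits.* ◁

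**Lemma 2.** *Let $k\ge1$, and let $\Omega,\Omega'\subseteq\mathbb R^{k+1}$ be open cones containing nonzero orthogonal vectors $\xi^0\in\Omega$ and $\eta^0\in\Omega'$. There is no finite product of semidefinite cones of order at most $k$ through which all finite matrices $\big((\xi_i^\top\eta_j)^2\big)$, with $\xi_i\in\Omega$ and $\eta_j\in\Omega'$, factor.* ◁

## 3. Worst-case expected residual

### 3.1. Exact representations

**Theorem 1.** *The least order of a representation of $\psi_1$ on $\mathbb R^{m,q+1}$ is $\min(m,q)+1$.* ◁

**Proof** (*Upper bound*). By [6, Lemma 2], $\psi_1(L)$ is the minimum of $\mathrm{Tr}\,M$ subject to $z^\top Mz\ge u^\top Lz$ for all $\delta$ and all $u\in\{\pm1\}^m$. These conditions are $2^m$ LMIs of order $q+1$.

To obtain order $m+1$, write $\psi_1(L)$ as the supremum of $\langle L,\mathrm E\,uz^\top\rangle$ over joint laws of a sign vector $u$ and $\delta\sim(0,I)$. If $u$ has mean $\bar u$ and covariance $\Sigma$, the attainable matrices $\mathrm E\,uz^\top=[Y\ \ \bar u]$ are those with $YY^\top\preceq\Sigma$. Necessity follows from a Schur complement. For sufficiency, let $\delta$ be $Y^\top\Sigma^\dagger(u-\bar u)$ plus independent centered noise of covariance $I-Y^\top\Sigma^\dagger Y$.

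Let $(p_u)$ be the law of $u$, and let $Y_1,\dots,Y_{q+1}$ be the columns of $[Y\ \ \bar u]$. With auxiliary matrices $W_j$, the conditions become

$$Y_{q+1}=\sum_up_uu,\qquad W_j\succeq Y_jY_j^\top,\qquad \sum_jW_j\preceq\sum_up_uuu^\top .$$

This is a strictly feasible SDP with LMIs of order at most $m+1$, and $L$ appears only in its objective. Its dual is the required representation.

(*Lower bound*). By restriction, we may assume $m=q=d$. Given $w\in\mathbb R^d$ and $t_0<\dots<t_d$, put $x=w^\top\delta$ and define $L$ by

$$(Lz)_i=\tfrac12\big[(x-t_{i-1})^2-(x-t_i)^2\big],\qquad i\in[d].$$

For $0\le j\le d$, let $u^j$ have its first $j$ entries equal to $1$ and the others equal to $-1$. For each $\delta$, some $u^j$ is a sign vector of $Lz$. Moreover,

$$(u^j)^\top Lz=\tfrac12\big[(x-t_0)^2+(x-t_d)^2\big]-(x-t_j)^2 .$$

Hence $\psi_1(L)\le y:=\|w\|_2^2+(t_0^2+t_d^2)/2$. Every joint law of an index $j$ and $\delta\sim(0,I)$ gives a linear minorant $\ell(L)=\mathrm E\,(u^j)^\top Lz$ of $\psi_1$, with slack

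$$y-\ell(L)=\mathrm E\,(w^\top\delta-t_j)^2. \tag{2}$$

Choose the vertices $v_0,\dots,v_{d-1}$ of a simplex in $\mathbb R^{d-1}$ so that their uniform law is $(0,I)$. For $d=1$, take $v_0=0$. Let $\Omega$ be the nonempty open cone of vectors $(w',t_d,\omega)\in\mathbb R^{d+1}$ satisfying

$$v_0^\top w'<\dots<v_{d-1}^\top w'<t_d .$$

For such a vector and small $h>0$, take $t_j=v_j^\top w'$ for $j<d$, and $w=(w',h\omega)$.

Next, given $\nu\in\mathbb R^{d-1}$ and $\sigma>0$, let $j=d$ with probability $\beta=h^2\sigma^2$, and let $j$ be uniform on $\{0,\dots,d-1\}$ otherwise. Put

$$e_j=\frac{(v_j,-\sqrt\beta)}{\sqrt{1-\beta}}\quad(j<d),\qquad e_d=\Big(0,\sqrt{\tfrac{1-\beta}{\beta}}\Big),\qquad 
U=\exp\Big(h\begin{bmatrix}0&-\nu\\ \nu^\top&0\end{bmatrix}\Big).$$

Then $\delta=U^\top e_j$ has law $(0,I)$, and $Uw=(w',h(\omega+\nu^\top w'))+O(h^2)$. Thus $w^\top\delta=t_j+O(h^2)$ for $j<d$, while $w^\top\delta=(\omega+\nu^\top w')/\sigma+O(h)$ for $j=d$.

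After division by $h^2$, the slack (2) therefore tends to

$$(\nu^\top w'-\sigma t_d+\omega)^2 .$$

The positive multiples of the vectors $(\nu,-\sigma,1)$ form an open cone, and the limit vanishes for a suitable $\omega$. Lemmas 1 and 2 exclude order at most $d$. □

### 3.2. Approximate representations

We first record the Gaussian estimate

$$\psi_1\le\overline\psi_1\le\sqrt{\pi/2}\;\psi_1. \tag{3}$$

The left inequality is Cauchy–Schwarz. For the right one, let $g,g'$ be independent standard normal variables and let $\sigma\ge0$. The function $s\mapsto\mathrm E|\sqrt s+\sigma g|$ is concave, since its derivative $\mathrm{Prob}\{|\sigma g|\le\sqrt s\}/(2\sqrt s)$ decreases. By Jensen's inequality,

$$\mathrm E|a_i+\sigma g|\ge\mathrm E|a_ig'+\sigma g|=\sqrt{2/\pi}\,(a_i^2+\sigma^2)^{1/2}.$$

Taking $\delta$ Gaussian proves (3).

To show that small representations cannot beat (3), we need two lemmas. Let $\Lambda$ be a vector space over $\mathbb F_2$ of fixed cardinality $K\ge16$. A *plane* is a set of four distinct points of $\Lambda$ with zero sum.

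A *constraint* on $n$ variables is a pair $(j,\sigma)$, where $j:\Lambda\to[n]$ is injective and $\sigma\in\{\pm1\}^\Lambda$. An assignment $x\in\{\pm1\}^n$ satisfies it if $l\mapsto\sigma_lx_{j_l}$ is plus or minus a character. For a list of constraints, let $\mathrm{val}(x)$ be the fraction satisfied by $x$, and define

$$T(v)=\mathrm E_{(j,\sigma)}\,\mathrm E_P\prod_{l\in P}\sigma_lv_{j_l},\qquad v\in\mathbb R^n .$$

Here the constraint is uniform in the list and $P$ is a uniform plane.

A *pseudo-expectation of degree $2k$* is a linear functional $\tilde{\mathrm E}$ on functions of degree at most $2k$ on $\{\pm1\}^n$, such that $\tilde{\mathrm E}1=1$ and $\tilde{\mathrm E}g^2\ge0$ whenever $\deg g\le k$.

**Lemma 3.** *For all large $n$, there are a list of constraints and a probability vector $\mu$ on $[n]$ such that:*

1. *$\tilde{\mathrm E}\,\mathrm{val}=1$ for some pseudo-expectation of degree $2\lfloor\sqrt n\rfloor$;*
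2. *$|T(v)|\le\zeta_n\sum_i\mu_iv_i^4$ for all $v\in\mathbb R^n$, where $\zeta_n\to0$.* ◁

**Proof.** Draw $\Delta n$ constraints independently and uniformly, with $\Delta=\lceil n^{1/10}\rceil$. We use the following consequence of [13, Theorem 1.2]. If the satisfying assignments of a fixed predicate support a pairwise uniform law, then with probability tending to one, such a random list has a pseudo-expectation of degree $\Omega(n/(\Delta^2\log\Delta))$ and value one. The uniform law on signed characters is pairwise uniform, so part 1 holds with high probability.

For part 2, condition on the maps $j$. Let $\mu'$ be the law of $j_l$ for a uniform constraint and position, and put $\mu_i=(\mu_i'+1/n)/2$.

Fix $v\in\{0,\pm1\}^n$ with nonempty support $U$. The constraints give independent centered terms in the average $T(v)$. Each term is bounded in absolute value by the fraction of that constraint's positions lying in $U$. The squares of these bounds sum to at most $\Delta n\mu'(U)$. Since $\mu(U)^2\ge\mu'(U)|U|/n$, Hoeffding's inequality gives

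$$\mathrm{Prob}\{|T(v)|>\zeta\mu(U)\}\le2e^{-\zeta^2\Delta|U|/2},\qquad \zeta=n^{-1/40}.$$

There are at most $(2n)^s$ such vectors with $|U|=s$. By a union bound and multilinearity, with high probability

$$|T(v)|\le\zeta\,\|v\|_\infty^4\,\mu(\mathrm{supp}\,v)\qquad\text{for all }v\in\mathbb R^n. \tag{4}$$

We finish with a decomposition into levels, in the spirit of [3]. Put $R=\zeta^{-1/4}$, and let $v^t$ retain the entries with $t<|v_i|\le Rt$. Consider a nonzero monomial of $T(v)$ whose smallest and largest factors have absolute values $\alpha$ and $\beta$. It survives in $T(v^t)$ on a set of $dt/t$-measure $(\ln R-\ln(\beta/\alpha))_+$. Since $\alpha\beta^3\ln(\beta/\alpha)\le\beta^4$,

$$\Big|T(v)\ln R-\int_0^\infty T(v^t)\frac{dt}t\Big|\le4\sum_i\mu'_iv_i^4\le8\sum_i\mu_iv_i^4 .$$

By (4), the integral has absolute value at most $\frac14\sum_i\mu_iv_i^4$. Take $\zeta_n=9/\ln R$. □

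The second lemma will let us give each Boolean variable many mutually uncorrelated copies. It is a simple instance of a linear forms condition in the sense of [11].

Let $W$ be a vector space over $\mathbb F_2$ with $N^{4K}\le|W|<2N^{4K}$, and let $A:\Lambda\to W$ be a uniformly random affine map. Given a coloring $\mathrm{col}:W\to[N]$, let $\nu_i$ be $N$ times the indicator of color $i$.

**Lemma 4.** *For all large $N$, some coloring has the following property. Let $P$ be empty or a plane, let $Z\subseteq\Lambda\setminus P$, and let $(j_l)_{l\in Z}$ be any colors. Then*

$$X=\mathrm E\Big[\prod_{l\in Z}\nu_{j_l}(A(l))\ \Big|\ A|_P\Big]\qquad\text{satisfies}\qquad \mathrm E|X-1|\le N^{-5}.\quad◁$$

**Proof.** Color the points independently and uniformly. Let $A'$ be a conditionally independent copy of $A$ given $A|_P$. Any two of the $2|Z|$ points $A(l),A'(l)$, $l\in Z$, coincide with probability $1/|W|$. They are therefore all distinct except with probability at most $2K^2/|W|$.

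At distinct points, the product of the corresponding factors $\nu$ has mean one over the coloring. In all cases it lies in $[0,N^{2K}]$. Expanding the square, and averaging also over the coloring, gives

$$\mathrm E(X-1)^2\le6K^2N^{2K}/|W|\le6K^2N^{-2K}.$$

There are at most $K^4(N+1)^K$ choices of $(P,Z,j)$. For large $N$, some coloring thus makes the sum of all these mean squares at most $N^{-10}$. □

We can now prove the main result.

**Theorem 2** (*Optimality of the SOCP bound*). *For every $1\le\rho<\sqrt{\pi/2}$ there is $c>0$ such that the following holds when $\min(m,q)$ is large enough. If $\psi_1\le\varphi\le\rho\psi_1$ on $\mathbb R^{m,q+1}$, then every representation of $\varphi$ has size at least $2^{\min(m,q)^c}$.* ◁

**Proof.** Choose $\eta\in(0,1/2)$ so that $c_1=\sqrt{2/\pi}+2\eta$ satisfies $\rho c_1<1$, and fix $K\ge4\eta^{-8}$. For large $n$, take the list from Lemma 3 and the coloring from Lemma 4 with $N=n^{11}$.

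(*Construction*). Index the coordinates of $\delta$ by $W$. We define a matrix $R$ with one row for each triple $(A,\sigma,\beta)$, where:

- $A:\Lambda\to W$ is affine, and its $K$ values have distinct colors;
- $\sigma\in\{\pm1\}^\Lambda$;
- $\beta$ assigns a sign to each character of $\Lambda$.

The row acts by

$$(R\delta)_{A,\sigma,\beta}=\sum_\chi\beta_\chi\,\hat g(\chi),\qquad g(l)=\sigma_l\,\delta_{A(l)}. \tag{5}$$

Associate with this row the constraint $(\mathrm{col}\circ A,\sigma)$ on $N$ variables, and put $L(\theta)=[\mathrm{diag}(\theta)R\ \ 0]$. Both dimensions of $R$ are at most $n^C$, where $C$ depends only on $K$.

For each $n$-element set $S\subseteq[N]$, place the list of Lemma 3 on $S$, identified with $[n]$ in increasing order. Define a probability vector $\theta_S$ on the rows as follows. Choose a constraint $(j,\sigma)$ uniformly from the list, then $A$ uniformly subject to $\mathrm{col}\circ A=j$, and then $\beta$ uniformly. Such maps $A$ exist by Lemma 4. Write $\mathrm E_S$ for expectation under this choice.

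(*Minorants*). Given $x\in\{\pm1\}^N$, put

$$\delta_w=s\,x_{\mathrm{col}(w)}\,\chi(w), \tag{6}$$

where $s$ is a uniform sign and $\chi$ is an independent uniform character of $W$. By orthogonality of characters, $\delta\sim(0,I)$.

If $x$ satisfies the constraint of a row, then $g$ in (5) is a signed character, so that entry of $R\delta$ is $\pm1$. Let $\ell_x(\theta)$ be the sum of the entries of $\theta$ over these rows. For every $\theta$ and every realization of (6),

$$\|L(\theta)z\|_1\ge\ell_x(\theta). \tag{7}$$

Thus $\ell_x(\theta)\le\psi_1(L(\theta))$. Also, $\ell_x(\theta_S)=\mathrm{val}(x_S)$.

(*Upper estimate*). We claim that every $\delta\in\mathbb R^W$ satisfies

$$\|L(\theta_S)z\|_1\le c_1\|\delta\|_S,\qquad \|\delta\|_S^2:=\mathrm E_S\,\frac1K\sum_l\delta_{A(l)}^2 . \tag{8}$$

Suppose first that $\|\delta\|_\infty\le1$, and put $f_i=\nu_i\delta$, so that $|f_i|\le N$. For an injective $j$ and a plane $P$, apply Lemma 4 to $(\emptyset,\Lambda)$ and to $(P,\Lambda\setminus P)$. This gives

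$$\Big|\mathrm E\Big[\prod_{l\in P}\delta_{A(l)}\ \Big|\ \mathrm{col}\circ A=j\Big]-\mathrm E\prod_{l\in P}f_{j_l}(A(l))\Big|\le N^{-5}+N^4N^{-5}\le\frac2N .$$

In the second expectation, $A|_P$ is a uniform quadruple with zero sum. That expectation therefore equals $\sum_\chi\prod_{l\in P}\hat f_{j_l}(\chi)$, summed over the characters of $W$. The same identity and Lemma 4 give

$$\sum_\chi\hat f_i(\chi)^4\le\mathrm E\prod_{l\in P}\nu_i(A(l))\le2.$$

Applying Lemma 3 to each vector $(\hat f_i(\chi))_{i\in S}$, we obtain

$$\Big|\mathrm E_S\,\mathrm E_P\prod_{l\in P}g(l)\Big|\le\frac2N+2\zeta_n .$$

Now $\|\hat g\|_4^4$ is the average of $g(l_1)g(l_2)g(l_3)g(l_4)$ over all quadruples with zero sum. At most a fraction $3/K$ of these have a repeated point. Consequently, for large $n$,

$$\mathrm E_S\|\hat g\|_\infty\le\big(\mathrm E_S\|\hat g\|_4^4\big)^{1/4}\le(4/K)^{1/4}\le\eta^2. \tag{9}$$

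For general $\delta$, inequality (8) is trivial if $\|\delta\|_S=0$, so normalize $\|\delta\|_S=1$. By (9), the entries of magnitude at most $1/\eta$ contribute at most $\eta$ to $\mathrm E_S\|\hat g\|_\infty$. The other entries satisfy $|\delta_w|\le\eta\delta_w^2$. They also contribute at most $\eta$, because a Fourier coefficient is bounded by the mean absolute value of the function. Hence $\mathrm E_S\|\hat g\|_\infty\le2\eta$.

As in [5], we now use a central limit estimate. A sum of independent centered variables with total variance one is within Wasserstein-1 distance $\sum_i\mathrm E|X_i|^3$ of a standard normal variable [9]. For the random signs in (5), this gives

$$\mathrm E_\beta\Big|\sum_\chi\beta_\chi\hat g(\chi)\Big|\le\sqrt{2/\pi}\,\|\hat g\|_2+\|\hat g\|_\infty .$$

By Parseval's identity, $\mathrm E_S\|\hat g\|_2^2=1$. Averaging proves (8).

If $\delta\sim(0,I)$, then $\mathrm E\|\delta\|_S^2=1$. Therefore $\psi_1(L(\theta_S))\le c_1$.

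(*Conclusion*). The function $\theta\mapsto\varphi(L(\theta))$ has the slack matrix

$$\big(\rho c_1-\mathrm{val}(x_S)\big)_{S,x}. \tag{10}$$

By Lemma 1, a representation of size $r$ factors this matrix through $\mathbb S^{r+1}_+$.

The function $f=\rho c_1-\mathrm{val}$ takes values in $[0,1]$ and has degree at most $K$. Each constraint defines a coset of a subgroup of the cube, whose indicator has Fourier $\ell_1$ norm one. Thus $\|\hat f\|_1\le2$. Finally, $\tilde{\mathrm E}f=\rho c_1-1<0$.

Theorem 5 in Appendix B gives $r+1\ge2^{\sqrt n}$. Taking $n=\lfloor\min(m,q)^{1/C}\rfloor$ and padding with zeros completes the proof. □

## 4. Guaranteed residual at risk

### 4.1. The $\ell_2$-norm case

Put $J=\mathrm{diag}(0_q,1)$ and $\kappa=\sqrt{(1-\epsilon)/\epsilon}$. By [6, Theorem 2],

$$\gamma_2(L)^2=\inf\{y:\ \tau>0,\ M\succeq0,\ \mathrm{Tr}\,M\le\tau\epsilon,\ M\succeq L^\top L+(\tau-y)J\}. \tag{11}$$

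Setting $\beta=y-\tau$ turns the objective into $\beta+\mathrm{Tr}\,M/\epsilon$, the conditional value-at-risk form studied in [18]. By duality, its value is the maximum of $\langle L^\top L,I-Z\rangle/\epsilon$ over $0\preceq Z\preceq I$ with $\langle J,Z\rangle=1-\epsilon$.

Let $v$ be the last column of $Z$ divided by $\sqrt{1-\epsilon}$. Then $vv^\top\preceq Z$, so we may replace $Z$ by $vv^\top$. Writing $v=(-\sqrt\epsilon\,u,\sqrt{1-\epsilon})$ gives $\gamma_2^2=\Gamma_2$, where for $p\in\{1,2\}$ we define

$$\Gamma_p(L)=\max_{\|u\|_2\le1}\sum_iQ_i(u)^{p/2},\qquad 
Q_i(u)=(a_i+\kappa b_i^\top u)^2+\frac{\|b_i\|_2^2-(b_i^\top u)^2}{\epsilon}. \tag{12}$$

Since $1/\epsilon=1+\kappa^2$, each $Q_i$ is concave in $u$. It is also nonnegative on the unit ball.

For weights $d_i>0$, let $V(L,d)=\max_{\|u\|_2\le1}\sum_iQ_i(u)/d_i$. Completing a square shows that

$$\epsilon Q_i(u)=\min_{w_i}\big\{(a_i-\kappa w_i)^2+\|b_i\|_2^2+2w_ib_i^\top u+w_i^2\big\}.$$

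The expression in braces is convex and coercive in $w_i$, and affine in $u$. We may therefore exchange the minimum and maximum, after which the maximum is attained on the unit sphere. Hence

$$\epsilon V(L,d)=\min_w\Big\{\sum_i\frac{(a_i-\kappa w_i)^2}{d_i}+\max_{\|u\|_2\le1}\sum_{i,j}\frac{(B_{ij}+w_iu_j)^2}{d_i}\Big\}.$$

Apply the S-lemma with multiplier $\lambda\ge0$. The coordinates of $u$ separate, and the inner maximum becomes the least $\lambda+\sum_jt_j$ such that

$$\sum_i(B_{ij}+w_iu_j)^2/d_i\le t_j+\lambda u_j^2\qquad\text{for all }j\text{ and all }u_j\in\mathbb R.$$

Introduce symmetric $2\times2$ matrices $W_{ij}$ and write $c_{ij}=(B_{ij},w_i)^\top$. Then $V(L,d)$ is the minimum of $(\lambda+\sum_jt_j+\sum_is_i)/\epsilon$ subject to

$$\begin{bmatrix}W_{ij}&c_{ij}\\ c_{ij}^\top&d_i\end{bmatrix}\succeq0,\qquad 
\sum_iW_{ij}\preceq\begin{bmatrix}t_j&0\\0&\lambda\end{bmatrix},\qquad 
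\begin{bmatrix}s_i&a_i-\kappa w_i\\ a_i-\kappa w_i&d_i\end{bmatrix}\succeq0. \tag{13}$$

These LMIs have order at most three. The next proposition shows that order two is not enough. We include $p=1$ for use in Section 4.2.

**Proposition 1.** *If $m,q\ge2$ and $p\in\{1,2\}$, then $\Gamma_p$ has no representation of order at most two.* ◁

**Proof.** Suppose that it has one, and restrict to $m=q=2$. For $h>0$ and real parameters $(\sigma,\tau,\xi,\zeta)$, put

$$b_2=\sqrt\epsilon\,(\xi,h\zeta),\qquad a_2=1-\kappa\sqrt\epsilon\,\xi,\qquad s=(\sigma,h\tau)-\kappa b_2,$$

$$a_1=h^{-3},\qquad b_1=a_1^{1-p}s/\kappa .$$

The matrix $L$ is affine in the four parameters. Thus the functions

$$g_h=\frac{2}{ph^2}\big(\Gamma_p(L)-a_1^p-ps_1-1\big)$$

have representations with a common list of LMI orders, all at most two.

We compute their limit when $\sigma>\xi^2$. Uniformly on the unit ball,

$$Q_1(u)^{p/2}=a_1^p+ps^\top u+O(h^3).$$

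Write $u=(1,0)+e$ with $e=(-h^2\beta/2,h\alpha)$. The condition $\|u\|_2\le1$ becomes $\alpha^2\le\beta-h^2\beta^2/4$. Direct expansion gives

$$2s^\top e+Q_2(u)-1=h^2\big[\zeta^2+2(\tau-\xi\zeta)\alpha-(\sigma-\xi^2)\beta\big]-(b_2^\top e)^2 .$$

Since $Q_2^{p/2}\le1+\frac p2(Q_2-1)$, the upper limit of $g_h$ as $h\to0$ is at most the supremum of the bracket over $\beta\ge\alpha^2$. Conversely, any fixed pair with $\beta>\alpha^2$ is admissible for small $h$. For that pair, both $Q_2-1$ and $b_2^\top e$ are $O(h^2)$, so the discarded terms are $O(h^4)$. It follows that

$$g_h\to g=\zeta^2+\frac{(\tau-\xi\zeta)^2}{\sigma-\xi^2}=y^\top X^{-1}y,\qquad 
X=\begin{bmatrix}\sigma&\xi\\ \xi&1\end{bmatrix},\quad y=\begin{bmatrix}\tau\\ \zeta\end{bmatrix}.$$

On the open convex set $\sigma>\xi^2$, subgradients of $g_h$ converge to the gradient of $g$ [16, Theorem 24.5]. By Lemma 1, all finite matrices of gaps between $g$ and its tangent planes factor through one product of cones of order at most two.

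The tangent planes are $2v^\top y-v^\top Xv$, with $v\in\mathbb R^2$ arbitrary. At a point with $y=Xv'$, the gap is $(v-v')^\top X(v-v')$. Take $v'=(0,t)$ and let $\sigma\downarrow\xi^2$. The gap tends to $(\xi v_1+v_2-t)^2$, the squared inner product of $(\xi,1,-t)$ and $(v_1,v_2,1)$. By Lemma 1, these matrices also factor, contradicting Lemma 2 with $k=2$. □

**Theorem 3** ($\ell_2$ *residual at risk*). *For every $\epsilon\in(0,1)$, both $\gamma_2$ and $\gamma_2^2$ have representations of order three and size $O(mq)$. If $m,q\ge2$, neither has an SOCP description of any size.* ◁

**Proof.** Use (13) together with

$$\gamma_2^2=V(L,\mathbf 1),\qquad \gamma_2=\inf_{d>0}\tfrac12\big(d+V(L,d\mathbf 1)\big).$$

Increasing the weights preserves (13), so allowing zero weights does not change the infimum. The sublevel sets are then compact, so the minimum is attained. The negative statement follows from Proposition 1, since an SOCP description of $\gamma_2$ would give one of $\gamma_2^2$. □

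### 4.2. The $\ell_1$-norm case

Let $\overline\gamma_1(L)$ be the upper bound on $\gamma_1(L)$ from [6, Theorem 3]. It is the infimum of $\gamma$ over $\tau>0$, $M\succeq0$ and diagonal $D\succ0$ satisfying

$$\mathrm{Tr}\,M\le\tau\epsilon,\qquad M\succeq L^\top D^{-1}L+(\tau-2\gamma+\mathrm{Tr}\,D)J .$$

**Theorem 4** ($\ell_1$ *residual at risk*). *Let $\epsilon\in(0,1)$.*

1. *The function $\overline\gamma_1$ has a representation of order three and size $O(mq)$. If $m,q\ge2$, it has no SOCP description.*
2. *Let $1\le\rho<\sqrt{\pi/2}$, and let $c,m,q$ be as in Theorem 2. If $\gamma_1\le\varphi\le\rho\gamma_1$ on $\mathbb R^{m,q+1}$, then every representation of $\varphi$ has size at least $2^{\min(m,q)^c}$.* ◁

**Proof.** Comparison with (11), applied to $D^{-1/2}L$, gives

$$\overline\gamma_1(L)=\inf_{d_i>0}\tfrac12\Big(\sum_id_i+V(L,d)\Big).$$

The representation follows from (13) as before. The function $\sum_i(d_i+Q_i(u)/d_i)$ is convex in $d$ and concave in $u$, and $u$ ranges over a compact set. The minimax theorem therefore gives $\overline\gamma_1=\Gamma_1$. Proposition 1 completes part 1.

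For part 2, use the construction in the proof of Theorem 2. Inequality (8) and Markov's inequality give $\sqrt\epsilon\,\gamma_1(L(\theta_S))\le c_1$.

For $\epsilon'\in(\epsilon,1)$, take the vector (6) divided by $\sqrt{\epsilon'}$ with probability $\epsilon'$, and take zero otherwise. This law is $(0,I)$, so (7) gives $\gamma_1(L(\theta))\ge\ell_x(\theta)/\sqrt{\epsilon'}$. Letting $\epsilon'\downarrow\epsilon$ shows that (10) is a slack matrix of $\sqrt\epsilon\,\varphi(L(\theta))$. The size bound follows as before. □

## 5. Numerical example

The identification example in [6, Section 5.2] has $m=3$, $q=6$ and $\epsilon=0.1$. Its $\ell_2$ program uses LMIs of orders ten and seven. Formulation (13) uses eighteen of order three and nine of order two.

At the published estimate $(0.7555,\,0.4293,\,0.1236)$, we have

$$\|a\|_2^2\approx27.46,\qquad \|B\|_F^2\approx5.096,\qquad \|B^\top a\|_2\approx7.80.$$

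The choice $u=B^\top a/\|B^\top a\|_2$ gives $\|Bu\|_2^2\approx2.24$. The sum in (12) is then approximately $27.46+50.96+46.80-2.24=122.98$. Its square root agrees with the residual at risk $11.09$ reported in [6].

## 6. Conclusions

Among representations of polynomial size, the SOCP of Calafiore, Topcu and El Ghaoui has the best dimension-free accuracy for the expected $\ell_1$ residual. Their two residual-at-risk programs can be reduced to LMIs of order three, and no further when $m,q\ge2$.

The exponent in Theorem 2 is small and depends on $\rho$, so a gap remains between that bound and the exact representation of size $O(2^mq)$. For the $\ell_1$ residual at risk, we have proved the barrier $\sqrt{\pi/2}$ but not that a small representation attains it. Our lower bounds also leave room for better formulations of specially structured families $L(\theta)$.

## Appendix A. Proofs of Lemmas 1 and 2

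**Proof of Lemma 1.** Choose a relative interior point of the feasible set in (1). On the affine hull of that set, the range of each block lies in its range at the chosen point. Restricting to this hull and compressing to these ranges makes the system strictly feasible.

Conic duality then gives, on the feasible set,

$$y-\ell_j(L)=\sum_t\langle F_t(L,y,v),Y_{jt}\rangle+\mu_j,\qquad Y_{jt}\succeq0,\quad\mu_j\ge0.$$

Evaluating at feasible points above $(L_i,y_i)$ gives the factorization.

Scalings can be absorbed into the factors. For limits, compress each block to the range of $\sum_iX_i$, apply a congruence that makes this sum the identity, and pad with zeros. Then $X_i\preceq I$, and $\mathrm{Tr}\,Y_j$ is bounded by the $j$th column sum of the matrix. The factors of a convergent sequence of matrices therefore have a convergent subsequence. □

**Proof of Lemma 2.** After dual changes of basis, assume $\xi^0=(1,0,\dots,0)$ and $\eta^0=(0,\dots,0,1)$. Put $\xi(s)=(1,s,\dots,s^k)$. For a $k$-element set $T$, let $\eta(T)$ be the coefficient vector of $\prod_{t\in T}(x-t)$. For parameters near zero, these vectors lie in $\Omega$ and $\Omega'$. Moreover, $\xi(s)^\top\eta(T)=0$ exactly when $s\in T$.

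Take a large finite set of such parameters, and suppose that $(\xi(s)^\top\eta(T))^2=\langle X_s,Y_T\rangle$ in a fixed product of cones of order at most $k$. Color $T$ by the list, over the blocks, of the dimensions of $\sum_{s\in T}\mathrm{range}\,X_s$. By Ramsey's theorem, some $(k+1)$-element set $U$ has all its $k$-subsets of one color.

In each block, $\sum_{s\in U}\mathrm{range}\,X_s$ has dimension at most $k$. It is therefore spanned by some $k$ of these ranges, and hence by any $k$ of them. Fix $s\in U$ and put $T=U\setminus\{s\}$. Since $Y_T$ annihilates the ranges indexed by $T$, it annihilates that of $X_s$. Thus $\langle X_s,Y_T\rangle=0$, a contradiction. □

## Appendix B. Pattern matrix theorem

Lower bounds of the following type originate in [14], and exponential versions are proved in [12,19]. We include a self-contained proof of the form needed here and claim no novelty for the statement. The use of noise comes from [12,19], the normalization is of the type in [4], and the final degree reduction follows [14].

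**Theorem 5.** *Fix $K\ge1$ and $\eta>0$. Let $n$ be sufficiently large, and put $k=\lfloor\sqrt n\rfloor$ and $N=n^{11}$. Suppose that $f:\{\pm1\}^n\to[0,1]$ has degree at most $K$, that $\|\hat f\|_1\le2$, and that $\tilde{\mathrm E}f\le-\eta$ for a pseudo-expectation of degree $2k$. If the matrix $(f(x_S))$, indexed by $n$-element sets $S\subseteq[N]$ and by $x\in\{\pm1\}^N$, factors through $\mathbb S^r_+$, then $r\ge2^{\sqrt n}$.* ◁

**Proof.** We may assume $r\le2^n$. Write $f(x_S)=\langle Y_S,F(x)\rangle$, and compress to the span of the ranges of the $Y_S$. Choose a convex combination of the $Y_S$ with maximal determinant, and make it the identity by a congruence. First-order optimality gives $\mathrm{Tr}\,Y_S\le r$, while $f\le1$ gives $\mathrm{Tr}\,F(x)\le1$.

For a matrix function $G=\sum_U\hat G(U)x^U$, put $\|G\|^2=\mathrm E\|G(x)\|_F^2$. Let $G^{>d}$ be its part of degree greater than $d$. Let $P_t$ be the noise operator that multiplies $\hat G(U)$ by $e^{-t|U|}$. Equivalently, $P_t$ resamples a random set $R$ containing each coordinate independently with probability $1-e^{-t}$. Thus

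$$P_t(G^\top G)=\mathrm E_R\sum_{V\subseteq R}G_{R,V}^\top G_{R,V},\qquad 
G_{R,V}=\sum_{U:\,U\cap R=V}\hat G(U)x^{U\setminus V}. \tag{14}$$

Stacking the matrices $\sqrt{\mathrm{Prob}(R)}\,G_{R,V}$ writes the right side as $\tilde G^\top\tilde G$, with $\|\tilde G^{>d}\|\le\|G^{>d}\|$.

(*One step*). Put $\tau=n^{-2}$ and $d=12n^3$. Suppose that $0\preceq C(x)\preceq I$ and that $\mu=\mathrm E\,\mathrm{Tr}\,C\ge2^{-n}$. We claim that, for some $t\le2\tau$,

$$P_tC=G^\top G+C',\qquad 0\preceq C'\preceq I,\qquad \mathrm E\,\mathrm{Tr}\,C'\le\mu/2,\qquad \|G^{>d}\|^2\le4^{-n}\mu. \tag{15}$$

Let $C_t=P_tC$ and $\Phi(t)=\mathrm E\,\mathrm{Tr}(C_t\ln C_t)$. For $t>0$, all values of $C_t$ have the same range, on which we take logarithms. We have $\Phi(0)\le0$. Jensen's inequality gives $\Phi(\tau)\ge\mu\ln(\mu/r)\ge-2n\mu$.

For positive definite $X,Y$,

$$\langle X-Y,\ln X-\ln Y\rangle\ge4\|X^{1/2}-Y^{1/2}\|_F^2 .$$

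Indeed, expand both sides over pairs of eigenvectors, weighted by their squared inner products. The inequality reduces to its scalar case, which is Cauchy–Schwarz applied to $\int s^{-1/2}ds$.

Let $\partial_i$ be half the difference under a flip of coordinate $i$. Then

$$-\Phi'(t)=\sum_i\mathrm E\langle\partial_iC_t,\partial_i\ln C_t\rangle\ge4\sum_i\|\partial_iC_t^{1/2}\|^2 .$$

By the mean value theorem, there is $t_1\in(0,\tau)$ such that $H=C_{t_1}^{1/2}$ satisfies

$$\sum_U|U|\,\|\hat H(U)\|_F^2\le n\mu/(2\tau).$$

Apply (14) to $P_\tau(H^\top H)=P_{t_1+\tau}C$. Let $C'$ collect the terms with $|V|>n$, and stack the others into $G$. Then $0\preceq C'\preceq P_{t_1+\tau}C\preceq I$. Since $\mathrm{Prob}\{|U\cap R|>n\}\le\tau|U|/n$, we get $\mathrm E\,\mathrm{Tr}\,C'\le\mu/2$. For $|U|>d$,

$$\mathrm{Prob}\{|U\cap R|\le n\}\le2^n\,\mathrm E\,2^{-|U\cap R|}\le2^ne^{-\tau d/4}\le4^{-n}.$$

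This proves (15).

(*Iteration*). Apply (15) first to $F$ and then to the successive remainders, stopping when the mean trace is at most $2^{-n}$. This takes at most $n$ steps. Using (14) for the noise applied to earlier squares, we obtain $t\le2/n$ and

$$P_tF=G^\top G+C,\quad C\succeq0,\quad \mathrm E\,\mathrm{Tr}\,C\le2^{-n},\quad \|G\|\le1,\quad \|G^{>d}\|^2\le2\cdot4^{-n}.$$

(*Degree reduction*). Positivity on squares gives $|\tilde{\mathrm E}x^U|\le1$ for $|U|\le2k$. Thus $\tilde{\mathrm E}$ is integration against

$$D=\sum_{|U|\le2k}(\tilde{\mathrm E}x^U)x^U,\qquad |D|\le n^{2k}.$$

It also follows that $\tilde{\mathrm E}P_tf\le-\eta+2Kt\le-\eta/2$ for large $n$.

Let $G_S$ retain the Fourier terms of $G$ with $|U\cap S|\le k$. For uniform $S$ and $|U|\le d$, the probability that $|U\cap S|>k$ is at most $(dn/N)^k$. Hence, for large $n$,

$$\mathrm E_S\|G-G_S\|^2\le2\cdot4^{-n}+(dn/N)^k\le3n^{-6k}.$$

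With the coordinates outside $S$ fixed, $G_S$ has degree at most $k$. Therefore $\mathrm E_x\,D(x_S)\langle Y_S,G_S^\top G_S\rangle\ge0$. Replacing $G_S$ by $G$ changes this expectation by at most $2rn^{2k}\|G-G_S\|$, by Cauchy–Schwarz. Consequently,

$$-\frac\eta2\ge\tilde{\mathrm E}P_tf=\mathrm E_{S,x}\,D(x_S)\langle Y_S,P_tF(x)\rangle\ge-rn^{2k}\big(2^{-n}+2\sqrt3\,n^{-3k}\big)\ge-5rn^{-k}.$$

Thus $r\ge\eta n^k/10\ge2^{\sqrt n}$ for large $n$. □

## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM Journal on Applied Algebra and Geometry 3 (2019) 128–151.

[2] A. Ben-Tal, A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, SIAM Journal on Optimization 12 (2002) 811–833.

[3] Y. Bilu, N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica 26 (2006) 495–519.

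[4] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, arXiv:1305.3268.

[5] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413.

[6] G. Calafiore, U. Topcu, L. El Ghaoui, Parameter estimation with expected and residual-at-risk criteria, Systems & Control Letters 58 (2009) 39–46.

[7] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Mathematical Programming 175 (2019) 109–118.

[8] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, R.R. Thomas, Positive semidefinite rank, Mathematical Programming 153 (2015) 133–177.

[9] L. Goldstein, Bounds on the constant in the mean central limit theorem, Annals of Probability 38 (2010) 1672–1689.

[10] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2013) 248–264.

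[11] B. Green, T. Tao, The primes contain arbitrarily long arithmetic progressions, Annals of Mathematics 167 (2008) 481–547.

[12] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

[13] P.K. Kothari, R. Mori, R. O'Donnell, D. Witmer, Sum of squares lower bounds for refuting any CSP, arXiv:1701.04521.

[14] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, arXiv:1411.6317.

[15] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, 2026, github.com/openai/math.

[16] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[17] W. Xie, S. Ahmed, Distributionally robust chance constrained optimal power flow with renewables: A conic reformulation, IEEE Transactions on Power Systems 33 (2018) 1860–1867.

[18] S. Zymler, D. Kuhn, B. Rustem, Distributionally robust joint chance constraints with second-order moment information, Mathematical Programming 137 (2013) 167–198.

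[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578.
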